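\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{Characterization of the Rate Region of Tree Networks at Small
Distortions: Optimality and Failure of Gaussian Auxiliary RVs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One encoder compresses a memoryless source $X=(X_1,\dots,X_L)$ for $L$
decoders, over a tree of rate-limited links whose relays may re-encode.
Decoder $l$ reproduces $X_l$. The case of one relay and two decoders is
Yamamoto's branching system, that is, the Gray-Wyner network with a relay in
place of fixed routing. The entire rate region of every tree is characterized
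in single-letter form in two cases. The first is a multivariate Gaussian source
with square-error distortions whose sum is less than a quarter of the least
eigenvalue of the source covariance. The second is a finite source of full
support with sufficiently small Hamming distortions. In the first case Gaussian
test channels attain the region, and the weighted sum rates are given by a
convex program. Gaussian optimality does not extend to all distortions.
Consider the branching system with two unit-variance Gaussian sources of any
correlation $0<\rho<1$, and equal distortions in an explicit interval. On its
Pangloss plane, one additional binary auxiliary random variable (RV) strictly
improves on every jointly Gaussian choice of the RVs in the coding theorem,
even if these are time-shared and act on blocks of any length.
\end{abstract}

\section{Introduction, Literature Review, Main Results}

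In the network of Gray and Wyner \cite{GW}, an encoder observes a memoryless
pair $(X_1,X_2)$. It sends a common message of rate $R_c$ to two decoders, and
a private message of rate $R_{p,i}$ to decoder $i$, which reproduces $X_i$
within distortion $\Delta_i$. The rate leaving the encoder is
$R_0=R_c+R_{p,1}+R_{p,2}$, and the rate reaching decoder $i$ is
$R_i=R_c+R_{p,i}$. By \cite[Theorem 6]{GW}, these are bounded by the joint and
marginal rate distortion functions (RDFs),
\begin{equation}
R_0\ge R_{X_1,X_2}(\Delta_1,\Delta_2),\qquad
R_i\ge R_{X_i}(\Delta_i),\quad i=1,2. \label{cutset}
\end{equation}
The achievable triples with equality in the first bound form the
\emph{Pangloss plane}.

This network can only route the bits of the encoder. In the \emph{branching
system} of Yamamoto \cite{Yam}, the encoder instead sends one message of rate
$R_0$ to a relay, which computes from it a message of rate $R_i$ for decoder
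$i$. For example, the relay may be a server that stores one compressed file and
transcodes it on request. The bounds (\ref{cutset}) are the cut-set bounds of
this system. They are tight for lossless reproduction. For lossy reproduction
they compete, because the three RDFs call for different test channels.
Yamamoto determined the rate region of a cascade, and obtained bounds for the
branching system.

For Gaussian sources, the Gray-Wyner network has been studied in detail. Its
least common rate on the Pangloss plane, the lossy common information, is
treated by Viswanatha, Akyol and Rose \cite{VAR} and by Xu, Liu and Chen
\cite{XLC}. For scalar sources, Sula and Gastpar \cite{SG} found a symmetric
projection of the region, Yu \cite{Yu} the whole region, and Zhou and Yu
\cite{ZY} the second-order rates. Stylianou, Charalambous and van Schuppen
\cite{SCS} state that, for multivariate sources too, the auxiliary random
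variable (RV) may be taken Gaussian, and they parametrize the region by
conditional covariances. The present paper asks whether such a description
survives when the network may re-encode. No result of \cite{SCS} is used.

To our knowledge, the rate region of the branching system has not been
characterized for general correlated sources on any range of positive
distortions, even in the scalar Gaussian case.

\emph{Main Results of this Paper.}
Consider a finite rooted tree, with the encoder at the root and decoders at the
leaves $1,\dots,L$. Every node $v$ other than the root receives from its parent
a message of rate $R_v$. This message is a function of the source block $X^n$
if the parent is the root, and of the parent's message otherwise. Leaf $l$
outputs $\Xh_l^n$. The region $\cR(\Delta)$ consists of the vectors $R=(R_v)$
such that, for each $\eta>0$, some code has rates at most $R_v+\eta$ and
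expected per-letter distortions at most $\Delta_l+\eta$. The source letters
$X=(X_1,\dots,X_L)$ are independent and identically distributed, of one of two
kinds.
\begin{itemize}
\item[(G)] $X_l\in\mathbb{R}^{p_l}$, the vector $X$ is zero-mean Gaussian with
covariance $Q_X\succ0$, and the distortions are $\|x_l-\widehat x_l\|^2$.
\item[(F)] $X_l$ and $\Xh_l$ lie in a finite set $\mathbb{X}_l$, the law $P_X$
is positive on $\prod_l\mathbb{X}_l$, and the distortions are Hamming.
\end{itemize}
The following results are proved.

(1) Theorem~\ref{thG} characterizes $\cR(\Delta)$ for every tree in case (G),
when $\sum_l\Delta_l<\lambda_{\min}(Q_X)/4$. Gaussian test channels suffice,
without time sharing. Under the same condition, Corollary~\ref{corT} expresses
the weighted sum rates by a convex program.

(2) Theorem~\ref{thF} gives the same characterization in case (F), when
$\sum_l\Delta_l$ is below a positive constant that depends only on $P_X$.

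(3) Corollary~\ref{corface} determines, in case (G) and at all nontrivial
distortions, the face of $\cR(\Delta)$ on which every leaf receives exactly its
marginal RDF.

(4) Theorem~\ref{thP} concerns the least value of $R_1+R_2$ on the Pangloss
plane of the branching system, for unit-variance scalar Gaussian sources with
correlation $0<\rho<1$ and $\Delta_1=\Delta_2=\Delta$. Put
\begin{equation}
\Delta_-=1+\rho-\sqrt{2\rho(1+\rho)},\qquad
\Delta_+=(1-\rho)\big(1+\rho-\sqrt{\rho(1+\rho)}\big). \label{thresholds}
\end{equation}
Gaussian RVs attain this value if $0<\Delta\le\Delta_-$. If
$\Delta_+<\Delta<1-\rho$, then no jointly Gaussian choice of the RVs in the
coding theorem attains it, even on blocks and with time sharing.

Several ideas are borrowed. The inner bound adapts to trees the mutual covering
of El Gamal and Cover \cite{EGC} and the common layer of Zhang and Berger
\cite{ZB}; see also the broadcast network in \cite{CPC}. The outer bound uses a
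noisy copy of the source. This device is due to Ozarow \cite{Oz}, and was
developed for multiple descriptions in \cite{WV,SSC,XCW}. The new observation
is that, at small distortions, \emph{every} code admits a copy for which all the
inequalities of the two bounds coincide. Low distortions are studied for the
different, two-encoder problem in \cite{low}. Hermite perturbations of Gaussian
laws were introduced for interference channels by Abbe and Zheng \cite{AZ}; see
also \cite{Liu,HK}. Algebraic codes are known to improve on random codes with
separate encoders \cite{KP}, and with three or more descriptions \cite{SP}.
The improvement in Theorem~\ref{thP} needs one encoder, two decoders and no
algebraic structure.

The region is not determined here at general distortions. In particular,
result (4) leaves open the interval $\Delta_-<\Delta\le\Delta_+$, and it does
not quantify the loss of Gaussian RVs above $\Delta_+$.

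\section{Parametrization of the Rate Region of Tree Networks}

\emph{Notation.} Rates are in nats. $G(0,Q)$ is the Gaussian law with mean zero
and covariance $Q$. The matrices $Q_U$ and $Q_{U|V}$ are a covariance and a
conditional covariance. $S_v$ is the set of leaves at or below the node $v$,
and $\Xh_S=(\Xh_l)_{l\in S}$. An \emph{antichain} is a nonempty set $A$ of
non-root nodes whose sets $S_v$ are pairwise disjoint. Put
$S(A)=\bigcup_{v\in A}S_v$ and $R(A)=\sum_{v\in A}R_v$, and define
\begin{equation}
C_A=D\Big(P_{\Xh_{S(A)}}\Big\|\prod_{v\in A}P_{\Xh_{S_v}}\Big),\qquad
\Phi_A=I(X;\Xh_{S(A)})+C_A. \label{Phi}
\end{equation}
Thus $C_A$ is the total correlation of the RVs $\Xh_{S_v}$, $v\in A$. Its
conditional version given a RV $W$ is written $C_A(W)$. The set $\cP(\Delta)$
consists of the laws of $(X,\Xh)$ that have the source marginal and meet the
distortion constraints. In case (G), $\cP^{\rm G}(\Delta)$ is its subset of
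zero-mean jointly Gaussian laws. For each law $P$, let
\[
\cR^P=\{R:\ R(A)\ge\Phi_A\ \text{ for every antichain } A\}.
\]

The characterizations rest on an inner bound and an outer bound, both valid at
all distortions. The inner bound comes first.

\begin{theorem}\label{thin}
In case (G) or (F), let $(X,\Xh)$ have a law in $\cP(\Delta)$, and let $W$ be a
finite-valued RV on the same space. If
\begin{equation}
R(A)\ge |A|\,I(X;W)+I(X;\Xh_{S(A)}|W)+C_A(W) \label{inner}
\end{equation}
for every antichain $A$, then $R\in\cR(\Delta)$. In particular,
$\cR^P\subseteq\cR(\Delta)$ for every $P\in\cP(\Delta)$.
\end{theorem}

\begin{proof}
Suppose first that all alphabets are finite, with arbitrary finite distortion
functions.

\emph{Exponents.} Fix $\delta>0$. Put $r_v=R_v-I(X;W)\ge0$ and
$k_v=H(\Xh_{S_v}|W)-r_v-\delta$. Condition (\ref{inner}) gives
\begin{equation}
\sum_{v\in A}k_v\le H(\Xh_{S(A)}|X,W)-\delta. \label{kbound}
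\end{equation}
Starting from the leaves, define
\[
\Pi_v=\max\Big\{k_v,\sum_{c}\Pi_c\Big\},\qquad \pi_v=\Pi_v-\sum_c\Pi_c\ge0,
\]
where $c$ runs over the children of $v$. Then $\Pi_v$ is the sum of $\pi$ over
the subtree rooted at $v$. By induction, it is either zero or the sum of $k$
over an antichain in that subtree.

For a set $J$ of leaves, let $\pi(J)=\sum_{v:S_v\subseteq J}\pi_v$. The nodes
in this sum form a disjoint union of subtrees. Hence, if $\pi(J)>0$, it is the
sum of $k$ over an antichain $A$ with $S(A)\subseteq J$. By (\ref{kbound}),
\begin{equation}
\pi(J)=0\quad\text{or}\quad \pi(J)\le H(\Xh_J|X,W)-\delta. \label{piJ}
\end{equation}

\emph{Codebooks.} The type of the source word $x$ is sent on every link, at a
cost of $O(\log n)$ nats. With probability tending to one it is within
$n^{-1/3}$ of $P_X$, and we consider only such types. Extend it, by a fixed
rounding rule, to a joint type $\tau$ within $o(1)$ of the law of $(X,W,\Xh)$.
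Call a tuple of words \emph{typical} if its joint type is the corresponding
marginal of $\tau$. We use the standard sizes of conditional type classes
\cite[Ch.~2]{CK}.

A uniformly chosen typical word $w$ is typical with a given $x$ with
probability $e^{-nI(X;W)+o(n)}$. By random selection, there is a list of
$e^{nI(X;W)+o(n)}$ words that contains such a $w$ for every $x$ of the
announced type. The index of this $w$ is also sent on every link.

For every node $v$ and every typical $(w,u_{S_v})$, \emph{mark} the triple
$(v,w,u_{S_v})$ with probability $e^{-n\pi_v}$, independently. Let
$\mathcal C_v(w)$ consist of the $u_{S_v}$ that are typical with $w$ and for
which $(v',w,u_{S_{v'}})$ is marked at every $v'$ in the subtree rooted at $v$.
Since $\Pi_v\ge k_v$, we have $\E|\mathcal C_v(w)|\le e^{n(r_v+\delta)+o(n)}$.
Thus $|\mathcal C_v(w)|\le e^{n(r_v+2\delta)}$ with probability tending to one.

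The restriction of a word of $\mathcal C_v(w)$ to a child $c$ lies in
$\mathcal C_c(w)$. So a relay that receives the index of the former can send the
index of the latter. It remains to show that the encoder can find a suitable
word.

\emph{Covering.} Fix $(x,w)$. Let $\mathcal T_J$ be the set of $u_J$ typical
with $(x,w)$, and write $\mathcal T$ when $J$ contains all leaves. Let $Z$ count
the $u\in\mathcal T$ that are marked at every node. Each $u$ has this property
with probability $q=\exp(-n\sum_v\pi_v)$.

Suppose that $u,u'\in\mathcal T$ agree on exactly the leaves in $J$. They then
share exactly the marks at the nodes with $S_v\subseteq J$. Their indicators are
independent if $\pi(J)=0$, and in every case have covariance at most
$q^2e^{n\pi(J)}$. By permutation symmetry, $|\mathcal T|/|\mathcal T_J|$ words
$u'$ agree with a given $u$ on $J$. Hence, by (\ref{piJ}),
\[
\mathbf P(Z=0)\le\frac{\Var Z}{(\E Z)^2}
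\le\sum_{J:\pi(J)>0}\frac{e^{n\pi(J)}}{|\mathcal T_J|}
\le 2^Le^{-n\delta+o(n)}.
\]
If $Z>0$ and no codebook is too large, each leaf receives its part of a word
typical with $x$, so its distortion is at most $\Delta_l+o(1)$. Otherwise
default indices are sent. Averaging over the marks gives a deterministic code.
Now let $\delta\downarrow0$.

In case (G), apply finite quantizers to each $X_l$ and each $\Xh_l$. By data
processing, no term in (\ref{inner}) increases. Use the above code for the
quantized source. By Minkowski's inequality, its distortions for $X$ are at most
$\Delta_l+\eta$ if the quantizers are fine enough and $n$ is large.
\end{proof}

Call a RV $Y$ a \emph{noisy copy} if $Y-X-\Xh$ is a Markov chain and the
following holds. In case (F), $Y$ is finite-valued. In case (G), $Y=X+V$, where
$V\in G(0,Q_V)$ is independent of $(X,\Xh)$ and $Q_V\succ0$. Define
\[
\Psi_A(Y)=\sum_{v\in A}I(Y;\Xh_{S_v})+I(X;\Xh_{S(A)}|Y).
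\]
The Markov chain gives $I(X;\Xh_S)=I(Y;\Xh_S)+I(X;\Xh_S|Y)$. Also,
$\sum_{v\in A}I(Y;\Xh_{S_v})-I(Y;\Xh_{S(A)})=C_A-C_A(Y)$. Therefore
\begin{equation}
\Psi_A(Y)=\Phi_A-C_A(Y) \label{gap}
\end{equation}
in case (F), and for Gaussian laws with $Q_{\Xh}\succ0$. For a single node,
$\Psi_{\{v\}}(Y)=I(X;\Xh_{S_v})$ always holds.

\begin{theorem}\label{thout}
Let $R\in\cR(\Delta)$. There is one law, in $\cP(\Delta)$ in case (F) and in
$\cP^{\rm G}(\Delta)$ in case (G), under which $R(A)\ge\Psi_A(Y)$ for every
antichain $A$ and every noisy copy $Y$. In case (G), for fixed $Q_V$, the value
of $\Psi_A(Y)$ at a Gaussian law is a convex function of $Q_{(X,\Xh)}$.
\end{theorem}

\begin{proof}
Take a code with rates $R_v+\eta$ and distortions $\Delta_l+\eta$. Generate
$Y^n$ from $X^n$ by the memoryless channel that defines $Y$. The word
$\Xh^n_{S_v}$ is a function of the message of $v$. Hence
\begin{align*}
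n\big(R(A)+|A|\eta\big)
&\ge\sum_{v\in A}H(\Xh_{S_v}^n)
=\sum_{v\in A}\Big[I(Y^n;\Xh^n_{S_v})+H(\Xh^n_{S_v}|Y^n)\Big]\\
&\ge\sum_{v\in A}I(Y^n;\Xh^n_{S_v})+I(X^n;\Xh^n_{S(A)}|Y^n)\\
&\ge\sum_{t=1}^n\Big[\sum_{v\in A}I(Y_t;\Xh_{S_v,t})
+I(X_t;\Xh_{S(A),t}|Y_t)\Big]\ \ge\ n\Psi_A(Y).
\end{align*}
Here $t$ indexes time, and $\Psi_A(Y)$ is evaluated at the time average of the
laws of $(X_t,\Xh_t)$. The last line uses the independence of the pairs
$(X_t,Y_t)$, and then the convexity of mutual information in the channel. The
averaged law does not depend on $A$ or $Y$. In case (F), take a limit point of
these laws as $\eta\downarrow0$.

In case (G), replace the averaged law by the zero-mean Gaussian law with the
same covariance. The distortions do not increase. Nor does $\Psi_A(Y)$, because
$h(Y)$ and $h(X|Y)$ are fixed, while the Gaussian law maximizes
$h(Y|\Xh_{S_v})$ and $h(X|Y,\Xh_{S(A)})$. For a Gaussian law,
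\[
2I(Y;\Xh_S)=\ln\det Q_Y+\sup_F\big\{-\ln\det Q_{Y-F\Xh_S}\big\},
\]
where $F$ ranges over matrices. The same formula holds for $2I(X;\Xh_S|Y)$,
with $Q_{X|Y}$ and linear estimators of $X$ from $(Y,\Xh_S)$. Each error
covariance is affine in $Q_{(X,\Xh)}$. So $\Psi_A(Y)$ is convex and lower
semicontinuous in $Q_{(X,\Xh)}$. These covariances stay bounded as
$\eta\downarrow0$, and any limit point gives the required law.
\end{proof}

By (\ref{gap}), the two bounds meet if some noisy copy makes
$\Xh_1,\dots,\Xh_L$ conditionally independent. For $L=2$, this makes the
intrinsic information \cite{MW} of the reproductions given $X$ vanish. The two
main theorems show that small distortions force such a copy to exist.

\begin{theorem}\label{thG}
In case (G), suppose that $\Delta_l>0$ for all $l$ and
\begin{equation}
\Delta_1+\dots+\Delta_L<\tfrac14\lambda_{\min}(Q_X). \label{small}
\end{equation}
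Then, for every tree, $\cR(\Delta)=\bigcup_{P\in\cP^{\rm G}(\Delta)}\cR^P$.
That is, $R$ is achievable if and only if some law in $\cP^{\rm G}(\Delta)$ with
$Q_{\Xh|X}\succ0$ satisfies
\begin{equation}
\sum_{v\in A}R_v\ \ge\ \frac12\ln
\frac{\prod_{v\in A}\det Q_{\Xh_{S_v}}}{\det Q_{\Xh_{S(A)}|X}}
\qquad\text{for every antichain }A. \label{region}
\end{equation}
\end{theorem}

\begin{proof}
Achievability is Theorem~\ref{thin}. For the converse, we first show that, for
a Gaussian law and a symmetric matrix $\Gamma$,
\begin{equation}
Q_{\Xh|X}\prec\Gamma\prec Q_{\Xh}\quad\Longrightarrow\quad
Q_{\Xh|Y}=\Gamma\ \text{ for some noisy copy }Y. \label{sandwich}
\end{equation}
Write $\Xh=BX+Z$ with $Z$ independent of $X$. The square matrix $B$ is
invertible, since $BQ_XB^T=Q_{\Xh}-Q_{\Xh|X}\succ0$. The matrix
$K=B^{-1}(\Gamma-Q_{\Xh|X})B^{-T}$ satisfies $0\prec K\prec Q_X$. Take
$Q_V=(K^{-1}-Q_X^{-1})^{-1}$. Then $Q_{X|Y}=K$, and
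$Q_{\Xh|Y}=BKB^T+Q_{\Xh|X}=\Gamma$.

Choose $\gamma$ with $\sum_l\Delta_l<\gamma<\lambda_{\min}(Q_X)/4$, and consider
any law in $\cP^{\rm G}(\Delta)$. The error covariance has trace less than
$\gamma$, so
\[
Q_{\Xh|X}\preceq Q_{\Xh-X}\prec\gamma I.
\]
For a unit vector $z$, the triangle inequality in $L^2$ gives
\[
\|z^T\Xh\|_2\ge\|z^TX\|_2-\|z^T(X-\Xh)\|_2>2\sqrt\gamma-\sqrt\gamma=\sqrt\gamma.
\]
Thus $Q_{\Xh}\succ\gamma I$. By (\ref{sandwich}), some noisy copy has
$Q_{\Xh|Y}=\gamma I$. For this copy $C_A(Y)=0$, and hence $\Psi_A(Y)=\Phi_A$,
for all $A$ at once. Apply this to the law supplied by Theorem~\ref{thout}.

Finally, $I(X;\Xh)\le\sum_lR_l<\infty$ and $Q_{\Xh}\succ0$ imply
$Q_{\Xh|X}\succ0$. Then $\Phi_A$ equals the right side of (\ref{region}).
\end{proof}

\begin{theorem}\label{thF}
In case (F), there is $\Delta_0>0$, depending only on $P_X$, such that for
every tree and all $\Delta_l\ge0$ with $\sum_l\Delta_l<\Delta_0$,
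\[
\cR(\Delta)=\bigcup_{P\in\cP(\Delta)}\cR^P .
\]
In particular, at these distortions the region of the branching system is the
union, over $\cP(\Delta)$, of the sets
\[
R_0\ge I(X;\Xh_1,\Xh_2),\quad R_i\ge I(X;\Xh_i)\ \ (i=1,2),\quad
R_1+R_2\ge I(X;\Xh_1,\Xh_2)+I(\Xh_1;\Xh_2).
\]
\end{theorem}

\begin{proof}
Regard laws on $\prod_l\mathbb X_l$ as row vectors, and channels as stochastic
matrices. Let $N_\theta$ be the channel that redraws each coordinate uniformly
with probability $\theta$, independently across coordinates. For $0<\theta<1$
it is invertible, its entries are positive, and its rows are product laws. As
$N_\theta\to I$ when $\theta\downarrow0$, we can fix $\theta$ so that
$P_XN_\theta^{-1}$ has positive entries.

Let $M=P_{\Xh|X}$ be the test channel of a law in $\cP(\Delta)$. Then
$M(x,x)\ge1-\sum_l\Delta_l/P_X(x)$ for all $x$. So, if $\Delta_0$ is small
enough, every such $M$ is invertible, and both
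\[
P_Y:=P_XMN_\theta^{-1}\qquad\text{and}\qquad P_{X|Y}:=N_\theta M^{-1}
\]
have positive entries. Their rows sum to one, because a stochastic matrix and
its inverse both fix the all-ones column. Moreover $P_YP_{X|Y}=P_X$, so they
define a noisy copy $Y$. For this copy $P_{\Xh|Y}=P_{X|Y}M=N_\theta$. Hence
$C_A(Y)=0$ for every $A$. Theorems~\ref{thin} and~\ref{thout}, with
(\ref{gap}), complete the proof.
\end{proof}

The number of antichains can be exponential in $L$. The supporting hyperplanes
of the region nevertheless have a short description.

\begin{corollary}\label{corT}
Assume the conditions of Theorem~\ref{thG}, and let $\alpha_v>0$. Let $\beta_v$
be the sum of the weights $\alpha$ along the path from the root to $v$,
including $\alpha_v$. Number the leaves so that $\beta_1\ge\dots\ge\beta_L$.
Then $T(\alpha)=\min_{R\in\cR(\Delta)}\sum_v\alpha_vR_v$ is given by
\begin{equation}
T(\alpha)=\min\ \frac12\Big\{\sum_v\alpha_v\ln\det Q_{\Xh_{S_v}}
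-\sum_{l=1}^L\beta_l\ln\det Q_{\Xh_l|X,\Xh_1,\dots,\Xh_{l-1}}\Big\},
\label{Talpha}
\end{equation}
where the minimum is over the laws in $\cP^{\rm G}(\Delta)$ with
$Q_{\Xh|X}\succ0$. This is a convex program in $Q_{(X,\Xh)}$.
\end{corollary}

\begin{proof}
Fix such a law $P$. For $0\le t<\beta_1$, the set
$A_t=\{v:\beta_v-\alpha_v\le t<\beta_v\}$ is an antichain, and
$S(A_t)=\{l:\beta_l>t\}$. For $R\in\cR^P$,
\[
\sum_v\alpha_vR_v=\int_0^{\beta_1}R(A_t)\,dt\ge\int_0^{\beta_1}\Phi_{A_t}\,dt.
\]
By the chain rule, the last integral is the objective in (\ref{Talpha}).
Equality holds for
\[
R_v=h(\Xh_{S_v})-\sum_{l\in S_v}h(\Xh_l|X,\Xh_1,\dots,\Xh_{l-1}).
\]
This vector lies in $\cR^P$, since
$\sum_{l\in J}h(\Xh_l|X,\Xh_1,\dots,\Xh_{l-1})\le h(\Xh_J|X)$ for every $J$.

By (\ref{gap}) and the proof of Theorem~\ref{thG}, $\Phi_A=\max_Y\Psi_A(Y)$
throughout $\cP^{\rm G}(\Delta)$. So $\Phi_A$ is convex in $Q_{(X,\Xh)}$, by
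Theorem~\ref{thout}. The constraints are linear, apart from
$Q_{(X,\Xh)}\succ0$.
\end{proof}

The bounds also meet on one face at all distortions. On this face, designing
the quantizers of the leaves jointly gains nothing.

\begin{corollary}\label{corface}
In case (G), let $0<\Delta_l<\operatorname{trace}Q_{X_l}$. Let $\Xh^\circ_l$ be
the output of the optimal test channel of $R_{X_l}(\Delta_l)$, with the $L$
channels acting independently. A vector $R$ with $R_l=R_{X_l}(\Delta_l)$ at
every leaf is achievable if and only if $R_v\ge I(X;\Xh^\circ_{S_v})$ for all
$v$.
\end{corollary}

\begin{proof}
For $\Xh^\circ$ we have $\Phi_A=\sum_{v\in A}I(X;\Xh^\circ_{S_v})$, so
Theorem~\ref{thin} gives achievability.

Conversely, take the law of Theorem~\ref{thout}. It satisfies
$I(X;\Xh_l)\le R_{X_l}(\Delta_l)\le I(X_l;\Xh_l)$. So $\Xh_l-X_l-X$ is a Markov
chain, and $(X_l,\Xh_l)$ has the unique optimal law, given by reverse
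water-filling. Delete the eigendirections in which $\Xh_l$ vanishes. Then
$\Xh_l=B_lX_l+Z_l$, where $B_l$ has full row rank, $Q_{Z_l}\succ0$, and $Z_l$ is
independent of $X$.

Fix leaves $k\ne l$, and write $(\Xh_k,\Xh_l)=BX+(Z_k,Z_l)$. Let $d$ be the
dimension of this vector, $N=Q_{(Z_k,Z_l)}$ and
$N_0=\operatorname{diag}(Q_{Z_k},Q_{Z_l})$. As $B$ has full row rank, for small
$t>0$ there is $K$ with $0\prec K\prec Q_X$ and $BKB^T=tN_0$. Take the noisy
copy with $Q_{X|Y}=K$. The bound $\Psi_{\{k,l\}}(Y)\le R_k+R_l$ becomes
\[
I(X;\Xh_k,\Xh_l|Y)\le I(X;\Xh_k|Y)+I(X;\Xh_l|Y),\qquad\text{that is,}\qquad
\sum_{j=1}^d\ln(1+t/\nu_j)\le d\ln(1+t).
\]
Here the $\nu_j$ are the eigenvalues of $N_0^{-1}N$, and their mean is one.
Strict convexity of $\nu\mapsto\ln(1+t/\nu)$ forces $N=N_0$. Thus the jointly
Gaussian RVs $Z_l$ are independent, and $(X,\Xh)$ has the law of
$(X,\Xh^\circ)$. The antichains $\{v\}$ now give the claim.
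\end{proof}

\section{Pangloss Plane of the Branching System}

In this section the tree is the branching system. The sources $X_1,X_2$ are
scalar and jointly Gaussian, with unit variances and correlation $0<\rho<1$.
Both distortions equal $\Delta$, where $0<\Delta<1-\rho$. The joint RDF is then
$R_\Delta=\frac12\ln\big((1-\rho^2)/\Delta^2\big)$. Define
\[
J(\Delta)=\min\{R_1+R_2:\ (R_\Delta,R_1,R_2)\in\cR(\Delta,\Delta)\}-R_\Delta .
\]
For a relay that only routes, the corresponding quantity is the lossy common
information.

The conditions of Theorem~\ref{thin} now read
\begin{equation}
\begin{gathered}
R_0\ge I(X;W,\Xh),\qquad R_i\ge I(X;W,\Xh_i),\quad i=1,2,\\
R_1+R_2\ge I(X;W,\Xh)+I(X;W)+I(\Xh_1;\Xh_2|W).
\end{gathered}\label{branch}
\end{equation}
They may also be applied to blocks of $m$ source letters, with rates and
distortions divided by $m$. Up to closure, the union over $m$ is the exact
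region: take $W$ constant, and let $\Xh$ be the output of a code.

Let $\mathcal G$ be the closed convex hull of the tuples
$(R_0,R_1,R_2,\Delta_1,\Delta_2)$ obtained from (\ref{branch}) when
$(X,W,\Xh)$ is jointly Gaussian. The block length $m$ and the dimension of $W$
are arbitrary. Define $J^{\rm G}(\Delta)$ like $J(\Delta)$, with $\mathcal G$ in
place of the true region.

For a pair $U=(U_1,U_2)$, write $U_\pm=(U_1\pm U_2)/\sqrt2$. Put
$a=1-\rho-\Delta$, $b=1+\rho-\Delta$, and
\[
\varphi(v)=\frac12\ln\frac{1+\rho}{v+\Delta}+\ln\frac{v+a}{2\sqrt{va}},
\qquad a\le v\le b .
\]

The next lemma gives a bit that removes more dependence between the
reproductions than it costs to describe.

\begin{lemma}\label{bit}
Let $U_+\in G(0,v)$, $U_-\in G(0,a)$ and $E\in G(0,\Delta I_2)$ be independent,
with $v>a$, and let $Z=U+E$. Suppose that
\begin{equation}
\frac{v\Delta}{v+\Delta}+\frac{a\Delta}{a+\Delta}>2a. \label{unstable}
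\end{equation}
Then there is a binary RV $\Theta$, with $(\Theta,U)$ independent of $E$, such
that $I(Z;\Theta)+I(U_1;U_2|\Theta)<I(U_1;U_2)$.
\end{lemma}

\begin{proof}
Let $f=f(U)$ be bounded with mean zero. For small $t$, set
$\mathbf P(\Theta=\pm1|U)=(1\pm tf)/2$. Expanding the binary entropy function
gives
\[
I(\Theta;O)=\tfrac12t^2\|\E[f|O]\|_2^2+O(t^4)
\]
for each observation $O\in\{U,U_1,U_2,Z\}$. Moreover,
\begin{equation}
I(U_1;U_2|\Theta)-I(U_1;U_2)=I(\Theta;U)-I(\Theta;U_1)-I(\Theta;U_2).
\label{coinfo}
\end{equation}
It therefore suffices to find $f$ with
\[
\mathcal Q(f):=\|f\|_2^2-\|\E[f|U_1]\|_2^2-\|\E[f|U_2]\|_2^2+\|\E[f|Z]\|_2^2<0 .
\]
The form $\mathcal Q$ is continuous on $L^2$, so an unbounded $f\in L^2$ of mean
zero will also do.

The correlation of $U_1$ and $U_2$, and the fraction of $\Var U_i$ explained by
$Z$, are respectively
\[
r=\frac{v-a}{v+a},\qquad
q=\frac1{v+a}\Big(\frac{v^2}{v+\Delta}+\frac{a^2}{a+\Delta}\Big).
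\]
Condition (\ref{unstable}) is equivalent to $r>q$. Let $f_i$ be the orthonormal
Hermite polynomial of degree $k\ge1$ in the standardized $U_i$. Mehler's formula
gives
\[
\E[f_1|U_2]=r^kf_2,\qquad \E[f_2|U_1]=r^kf_1,\qquad \|\E[f_i|Z]\|_2^2=q^k .
\]
Hence
\[
\mathcal Q(f_1+f_2)\le2(1+r^k)-2(1+r^k)^2+4q^k\le-2r^k+4q^k,
\]
which is negative for large $k$.
\end{proof}

\begin{theorem}\label{thP}
Let $0<\rho<1$ and $0<\Delta<1-\rho$, and let $\Delta_\pm$ be as in
(\ref{thresholds}).

(a) $J^{\rm G}(\Delta)=\min_{a\le v\le b}\varphi(v)$.

(b) If $\Delta\le\Delta_-$, then
$J(\Delta)=J^{\rm G}(\Delta)=\varphi(b)
=-\frac12\ln\big(1-\rho^2/(1-\Delta)^2\big)$.

(c) If $\Delta>\Delta_+$, then $J(\Delta)<J^{\rm G}(\Delta)$. The interval
$\Delta_+<\Delta<1-\rho$ is nonempty for every $\rho$.
\end{theorem}

\begin{proof}
Write $\varphi^*=\min\varphi$. We begin with two facts used in all three parts.

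Suppose that $X=\Xh+E$, with $E\in G(0,\Delta I_2)$ independent of $(W,\Xh)$.
Then (\ref{branch}) holds for $R_0=R_\Delta$, $R_1=I(X;W,\Xh_1)$ and
$R_2=I(X;W)+I(X,\Xh_1;\Xh_2|W)$. For these rates,
\begin{equation}
R_1+R_2-R_\Delta=I(X;W)+I(\Xh_1;\Xh_2|W). \label{excess}
\end{equation}
In particular, for $v\in[a,b]$, take independent RVs $U_+\in G(0,v)$,
$U_-\in G(0,a)$ and $W_0\in G(0,b-v)$, and put
\begin{equation}
\Xh_+=W_0+U_+,\qquad \Xh_-=U_- . \label{realization}
\end{equation}
With $W=W_0$, the value of (\ref{excess}) is $\varphi(v)$.

Next, for any triple $(X,W,\Xh)$ on $m$ letters, put $E=X-\Xh$. Expanding the
conditional divergence gives
\begin{equation}
\varepsilon:=\frac1m\Big[I(X;W,\Xh)+\frac{\E\|E\|^2}{2\Delta}\Big]-R_\Delta-1
=\frac1m\,\E\,D\big(P_{E|W,\Xh}\,\big\|\,G(0,\Delta I_{2m})\big)\ge0 .
\label{eps}
\end{equation}

(a) The realization (\ref{realization}) shows that $J^{\rm G}\le\varphi^*$. For
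the reverse inequality, we prove that every jointly Gaussian triple with finite
rates satisfies
\begin{equation}
\frac1m\Big[I(X;W,\Xh)+I(X;W)+I(\Xh_1;\Xh_2|W)\Big]
\ge R_\Delta+\varphi^*-c\,\varepsilon^{1/4}. \label{stable}
\end{equation}
Here $c$, and $c'$ below, depend only on $\rho$ and $\Delta$. We may assume zero
means, since centering only reduces $\varepsilon$. We may also assume
$\varepsilon\le1$, by taking $c\ge R_\Delta+\varphi^*$. Put
$\kappa=\varepsilon^{1/4}$.

\emph{Coupling.} Write $E=\mu+Q^{1/2}\xi$, where $\mu=\E[E|W,\Xh]$, and
$\xi\in G(0,I_{2m})$ is independent of $(W,\Xh)$. Let $q_j$ be the eigenvalues
of $Q$, and put $X'=\Xh+\sqrt\Delta\,\xi$. From $\ln s\le s-1$ we get
\[
\E\|X-X'\|^2=\E\|\mu\|^2+\sum_j\big(\sqrt{q_j}-\sqrt\Delta\big)^2
\le\E\|\mu\|^2+\sum_j\Big(q_j-\Delta-\Delta\ln\frac{q_j}\Delta\Big)
=2\Delta m\varepsilon,
\]
which is the Gaussian case of Talagrand's inequality \cite{Tal}. It follows that
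$\E\|E\|^2\le2m\Delta(1+\sqrt\varepsilon)^2$. By (\ref{eps}),
\begin{equation}
I(X;W,\Xh)\ge m(R_\Delta-2\sqrt\varepsilon). \label{first}
\end{equation}

\emph{Variances.} The matrix $Q_{(X-X')_+}+Q_{(X-X')_-}$ has trace at most
$2m\kappa^4$. So its quadratic form is at most $\kappa^2\|z\|^2$ on a subspace
$\mathcal E\subseteq\mathbb R^m$ of codimension $d\le2m\kappa^2$. For a unit
vector $z$, we have $\Var(z^TX'_\pm|W)=\Var(z^T\Xh_\pm|W)+\Delta$ and
$\Var(z^TX_\pm|W)\le1\pm\rho$. If $z\in\mathcal E$, the triangle inequality for
conditional standard deviations therefore gives
\begin{equation}
\Var(z^T\Xh_-|W)\le a+3\kappa,\qquad
\Var(z^T\Xh_+|W)\ge\Var(z^TX_+|W)-\Delta-3\kappa . \label{variances}
\end{equation}
Let $1+\rho\ge s_1\ge\dots\ge s_m>0$ be the eigenvalues of $Q_{X_+|W}$. Then
\begin{equation}
I(X;W)\ge I(X_+;W)=\sum_{j=1}^m\frac12\ln\frac{1+\rho}{s_j}. \label{second}
\end{equation}

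\emph{Canonical correlations.} Define
$r_\kappa(s)=(s-\Delta-a-6\kappa)/(s-\Delta+a)$ if the numerator is positive,
and $r_\kappa(s)=0$ otherwise. Let $j>d$ and $r_\kappa(s_j)>0$. The span of the
first $j$ eigenvectors of $Q_{X_+|W}$ meets $\mathcal E$ in a subspace of
dimension at least $j-d$.

For a unit vector $z$ in this subspace, put $V_\pm=\Var(z^T\Xh_\pm|W)$. Given
$W$, the RVs $z^T\Xh_1$ and $z^T\Xh_2$ have covariance $(V_+-V_-)/2$, and their
variances sum to $V_++V_-$. By (\ref{variances}), the covariance is positive,
and the correlation is at least
\[
\frac{V_+-V_-}{V_++V_-}\ge r_\kappa(s_j).
\]
By the max-min principle for singular values, the $(j-d)$-th canonical
correlation of $\Xh_1$ and $\Xh_2$ given $W$ is at least $r_\kappa(s_j)$.
Consequently,
\begin{equation}
I(\Xh_1;\Xh_2|W)\ge-\frac12\sum_{j>d}\ln\big(1-r_\kappa(s_j)^2\big)
\ge-\frac12\sum_{j=1}^m\ln\big(1-r_0(s_j)^2\big)-c'\kappa m . \label{third}
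\end{equation}
The last step uses $0\le r_0-r_\kappa\le3\kappa/a$, together with
$r_0\le(b-a)/(b+a)<1$ and $d\le2m\kappa^2$.

The $j$-th terms of (\ref{second}) and of the last sum in (\ref{third}) add up
to $\varphi(s_j-\Delta)$ if $s_j-\Delta\ge a$, and to more than $\varphi(a)$
otherwise. With (\ref{first}), this proves (\ref{stable}).

Thus every tuple that generates $\mathcal G$ satisfies
\[
R_1+R_2\ge R_\Delta+\varphi^*
-c\Big(R_0+\frac{\Delta_1+\Delta_2}{2\Delta}-R_\Delta-1\Big)^{1/4},
\]
with a nonnegative quantity in the parentheses. These conditions define a closed
convex set, so they hold on $\mathcal G$. Setting $R_0=R_\Delta$ and
$\Delta_1=\Delta_2=\Delta$ gives $J^{\rm G}\ge\varphi^*$.

For later use, $\varphi'(v)$ has the sign of $v(\Delta-2a)-a\Delta$. This is
affine in $v$ and negative at $v=a$. So the minimizer $v^*$ is either $b$, or the
point $a\Delta/(\Delta-2a)$ when that lies in $(a,b)$.

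(b) On $0<\Delta<1-\rho$, the condition $\Delta\le\Delta_-$ is equivalent to
\begin{equation}
\frac{b\Delta}{b+\Delta}\le a . \label{lowcond}
\end{equation}
This implies $\varphi'(b)<0$, so $J^{\rm G}=\varphi(b)$. Theorem~\ref{thin},
with $W$ constant, gives $J\le\varphi(b)$.

Conversely, let $(R_\Delta,R_1,R_2)$ be achievable, and take the law of
Theorem~\ref{thout}. It has $I(X;\Xh)\le R_\Delta$ and $\E\|E\|^2\le2\Delta$. By
(\ref{eps}), $E\in G(0,\Delta I_2)$ is independent of $\Xh$. Hence $Q_{\Xh}$ has
eigenvalues $a$ and $b$, and $Q_{\Xh|X}$ has eigenvalues $a\Delta/(a+\Delta)$
and $b\Delta/(b+\Delta)$. By (\ref{lowcond}),
$Q_{\Xh|X}\preceq aI\preceq Q_{\Xh}$. Also $Q_{\Xh|X}\prec Q_{\Xh}$.

Apply (\ref{sandwich}) to $\Gamma=(1-t)aI+t(Q_{\Xh|X}+Q_{\Xh})/2$, and let
$t\downarrow0$. Then $I(\Xh_1;\Xh_2|Y)\to0$, and (\ref{gap}) yields
\[
R_1+R_2\ge I(X;\Xh)+I(\Xh_1;\Xh_2)=R_\Delta+\varphi(b).
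\]

(c) We check that $v^*$ satisfies (\ref{unstable}). If $v^*=b$, that condition
reads $2\Delta-\Delta^2/(1-\rho^2)>1-\rho$. On $0<\Delta<1-\rho$, this is
equivalent to $\Delta>\Delta_+$. If $v^*=a\Delta/(\Delta-2a)$, the left side of
(\ref{unstable}) is
\[
\frac{a\Delta}{\Delta-a}+\frac{a\Delta}{\Delta+a}
=\frac{2a\Delta^2}{\Delta^2-a^2}>2a .
\]

Use (\ref{realization}) with $v=v^*$. Take $\Theta$ from Lemma~\ref{bit}, with
$W_0$ independent of $(U,E,\Theta)$, and let $W=(W_0,\Theta)$. Given $W_0$, the
vectors $X$ and $\Xh$ are translates of $Z$ and $U$. Therefore
\begin{align*}
I(X;W)+I(\Xh_1;\Xh_2|W)&=I(X;W_0)+I(Z;\Theta)+I(U_1;U_2|\Theta)\\
&<I(X;W_0)+I(U_1;U_2)=\varphi^* .
\end{align*}
As in (\ref{coinfo}), the left side equals
\[
I(\Xh_1;\Xh_2)+I(W;X)+I(W;\Xh)-I(W;\Xh_1)-I(W;\Xh_2).
\]
All five terms are finite, because $Q_U\succ0$. Each converges when $W_0$ is
replaced by increasingly fine finite quantizations. So the strict inequality
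holds for a finite-valued $W$. Theorem~\ref{thin} and (\ref{excess}) now give
$J<\varphi^*=J^{\rm G}$. Finally, $\Delta_+<1-\rho$ because
$\rho<\sqrt{\rho(1+\rho)}$.
\end{proof}

\begin{remark}
For $\rho=1/2$, Gaussian RVs are optimal in Theorem~\ref{thP} up to
$\Delta_-\approx0.275$, and are suboptimal between $\Delta_+\approx0.317$ and
$0.5$. In general $\lambda_{\min}(Q_X)=1-\rho$, and
$2\Delta_+/(1-\rho)\to4-2\sqrt2$ as $\rho\uparrow1$. Hence the constant $1/4$ in
(\ref{small}) cannot be replaced by any number larger than
$4-2\sqrt2\approx1.17$.
\end{remark}

\begin{remark}
The choice $v=a$ in (\ref{realization}) makes $X_1$ and $X_2$ conditionally
independent given $W_0$. It gives
$\varphi(a)=\frac12\ln\frac{1+\rho}{1-\rho}$, the lossy common information at
these distortions \cite{VAR,XLC}. Since $\varphi'(a)<0$, a relay that re-encodes
does strictly better than one that routes, for all $0<\Delta<1-\rho$.
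\end{remark}

\section{Concluding Remarks}

The rate region of every tree network, including Yamamoto's branching system,
has been characterized for Gaussian sources under (\ref{small}), and for finite
sources of full support at small Hamming distortions. In both cases a noisy copy
of the source makes all reproductions conditionally independent, and this closes
the gap between the inner and outer bounds. At larger distortions, the
optimality of Gaussian RVs known for the scalar Gray-Wyner network can fail once
the relay re-encodes. For the symmetric scalar pair, it remains to decide what
happens for $\Delta_-<\Delta\le\Delta_+$, and to compute $J(\Delta)$ for
$\Delta_+<\Delta<1-\rho$.

\end{document}
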